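# Arbitrarily Varying Networks: Worst-Case Optimal Blocklength and Secret Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts over an acyclic network, part of which is controlled by an omniscient adversary, and it shares an independent secret with each node. Tian, Jaggi, Bakshi and Kosut proposed codes that come within $\epsilon$ of the erasure bound $r$ with error probability $\epsilon$, using blocklength $\Theta(\epsilon^{-2})$ and secrets of $\Theta(\epsilon^{-1})$ bits. We show that on every fixed network with $r\ge1$ and with $L\ge1$ nodes of in-degree at least two, blocklength $(r(L-1)+1+o(1))\,\epsilon^{-1}\log(1/\epsilon)$ and secrets of $(r+2+o(1))\log(1/\epsilon)$ bits suffice.

Both leading constants are optimal in the worst case. For all $r\ge1$ and $L\ge2$ there is a network with general adversarial link sets on which no code improves either constant, provided the secrets are its only randomness. For $r=1$ this holds already against one adversarial node. The optimal codes depend on the topology and use randomly chosen public tables. Against a causal adversary we also give explicit, nearly linear-time codes that attain the same orders without knowing the topology.

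## I. Introduction

Network coding achieves the min-cut rate in multicast [1], and it can be run in a distributed way [2]. When an adversary may corrupt any $z$ links, the capacity is known and is achieved by efficient codes [3], [4]. When it may corrupt any $z$ nodes, linear codes are insufficient [5]. For general adversarial link sets the problem is as hard as multiple unicast [6].

Tian, Jaggi, Bakshi and Kosut [7] let the source share a secret with every node. Their main theorem states that one can then approach the *erasure bound* $r$, the smallest min-cut left after the adversary's links are deleted. For rate $r-\epsilon$ and error $\epsilon$, their blocklength is $N=\Theta(\epsilon^{-2})$ bits. Each of their secrets consists of $r^2+r$ field elements of $\Theta(\sqrt N)$ bits. We know of no later improvement in this model. Recent work of Sayyari and Langberg [8] avoids pre-shared secrets, but it assumes a limited-view adversary and vertex-connectivity conditions.

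Verification inside the network has also been studied in cryptography. The homomorphic authentication schemes of [9]–[11] are designed for computationally bounded adversaries. The scheme of Oggier and Fathi [12] is unconditionally secure, but its tags and keys are at least as long as the payload. Logarithmic keys are known for point-to-point problems [13], [14], and there are classical lower bounds for authentication [15]–[17]. Those bounds do not apply directly here, since a network code is required only to deliver the message and need not authenticate anything.

This paper determines the worst-case cost of approaching the erasure bound on acyclic networks with general adversarial sets. Let $L$ be the number of nodes of in-degree at least two. For a fixed network and $\epsilon\to0$, the results are as follows.

| | Blocklength (bits) | Secret per node (bits) |
|---|---|---|
| [7, Theorem 1] | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-1})$ |
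| Theorem 1 (known topology) | $(r(L-1)+1+o(1))\frac1\epsilon\log\frac1\epsilon$ | $(r+2+o(1))\log\frac1\epsilon$ |
| Theorem 2 (explicit, unknown topology, causal adversary) | $O(\frac1\epsilon\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |
| Theorem 3 (necessary on some network, $L\ge2$) | $(r(L-1)+1-o(1))\frac1\epsilon\log\frac1\epsilon$ | $(r+2-o(1))\log\frac1\epsilon$ |

The converse covers arbitrary nonlinear codes whose only randomness is the secrets.

Several ingredients are borrowed.

- Masking a hash with a one-time pad is due to Wegman and Carter [18].
- Solving a linear system so that each verifier's test covers all tags is the idea behind the atomic signatures of Roeder, Pass and Schneider [19]; see also [11].
- Pruning a decoded list with a short secret follows Langberg [13].
- Lemmas 4 and 6 are variants of standard small-bias [20] and rank-condenser [21] constructions, and we track ranks along paths as in [22].
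- The converse combines symmetrization with the likelihood-ratio view of authentication [16].

Section II gives an example, Section III the model, and Section IV the results. Section V describes the codes and Section VI discusses their scope. The proofs are in the appendices.

## II. An Illustrative Example

The source Alice has links to relays $a,b$, both of which have links to a node $w$. Node $w$ has links to relays $a',b'$, both of which have links to a node $d$. The destinations are $w$ and $d$, and the adversary Calvin captures one relay. Here $r=1$ and $L=2$.

### A. Previous Work

Without secrets no positive rate is achievable, because a captured relay can behave as if another message had been sent.

In the scheme of [7], the header has a separate hash $h_v$ for each node $v$. For a payload of $n$ symbols, the hash is a polynomial whose degree is exponential in $n$. Each symbol is therefore given $\Theta(n)$ bits, which leads to the quadratic blocklength.

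There is a further difficulty, known as tag pollution [10]. The test at $w$ does not read $h_d$. If relay $a$ changes only $h_d$, then $w$ holds two packets that pass its test but have different headers. If it forwards the wrong header, $d$ rejects correct data. The error analysis in [7] does not treat this event, and our proofs do not rely on that analysis.

### B. Our Model and Scheme Sketch

We keep the assumption that Alice shares a secret with each node, and we use a field of size $\Theta(1/\epsilon)$. The secret of $v\in\{w,d\}$ is a symbol $p_v$ together with a short seed that describes a long vector $g_v$. Alice appends two symbols to the message so that the resulting packet $y$ satisfies both
$$y\cdot g_w=p_w\qquad\text{and}\qquad y\cdot g_d=p_d.$$
Each test now reads the whole packet, and the uniform $p_v$ hides $g_v$ from Calvin. Any alteration is thus caught, with high probability, by the next node that tests it. The overhead is about $2\log(1/\epsilon)$ bits, however long the message is.

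## III. Definitions and Network Model

### A. Definitions

Logarithms are to base 2. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed acyclic graph with $m$ links, where parallel links are allowed. Deleting a set $A$ of links gives the graph $\mathcal G_A$. A node is *merging* if its in-degree is at least two, and $L$ is the number of merging nodes.

### B. Network Model

**Network:** Alice is at node $v_0$ and multicasts a uniform $k$-bit message to a set $\mathcal D$ of destinations, which may have outgoing links. Every node lies on a path from $v_0$ to a destination. Each link carries one packet of $N$ bits.

**Shared secrets:** Each node $v\ne v_0$ shares a uniform $s$-bit string with Alice. These strings and the message are independent.

**Adversary model:** Calvin controls one set $A$ from a family $\mathcal A$ of link sets. Each $A$ comes with a possibly empty set of *captured* nodes outside $\{v_0\}\cup\mathcal D$, all of whose outgoing links lie in $A$. The remaining nodes are *honest*. This covers both the adversary of [7, Theorem 1], who captures any $z$ nodes, and the general adversarial sets of [7, Section VI].

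Calvin is computationally unbounded and may randomize. He knows the network, the code, the message and the secrets of the captured nodes. As in [7, Section II], he is omniscient and causal. Precisely, the nodes act once each, in a topological order that he may choose adaptively. He sees every packet when it is sent, including those on links of $A$. He decides what a link of $A$ delivers just before its head acts.

**Code:** As in the formal definition of [7], the outgoing packets and the estimate of a node are functions of its secret and its incoming packets. Alice's packets are functions of the message and all the secrets.

**Code metrics:** The rate is $R=k/N$. The error probability $P_e$ is the probability that some destination errs, maximized over $A$ and over Calvin's strategies. The erasure bound is
$$r=\min_{A\in\mathcal A}\ \min_{d\in\mathcal D}\ \text{min-cut}(v_0,d;\mathcal G_A).$$
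We assume throughout that $r\ge1$.

## IV. Main Results

The first theorem gives the optimal constants. The $o(1)$ terms refer to $\epsilon\to0$ with the network fixed.

**Theorem 1.** *Fix an acyclic network with erasure bound $r\ge1$ and $L\ge1$ merging nodes. For all sufficiently small $\epsilon>0$ there is a code, depending on the topology, with*

- *$R\ge r-\epsilon$ and $P_e\le\epsilon$;*
- *$N\le(r(L-1)+1+o(1))\,\epsilon^{-1}\log(1/\epsilon)$;*
- *$s\le(r+2+o(1))\log(1/\epsilon)$;*
- *encoding and decoding time polynomial in $N$, given public tables of size polynomial in $N$.*

*All coding coefficients are public, and only merging nodes use secrets.*

If $L=0$ the graph is a tree, and forwarding achieves the erasure bound. The second theorem gives an explicit code for all parameter values.

**Theorem 2.** *Let $0<\delta<1$, $t=\lceil\log(7m^3/\delta)\rceil$ and $N\ge(r+|\mathcal V|)t$. There is an explicit code that depends only on $N,\delta,r,m$ and the node set, and that on every acyclic network with these parameters satisfies*

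- *$R\ge r-r(r+|\mathcal V|)t/N$ and $P_e\le\delta$;*
- *$s\le\log N+2\log(\log N+2)+(r+7)t$;*
- *each node uses $N\,\mathrm{polylog}(N)\,\mathrm{poly}(m)$ bit operations.*

Taking $\delta=\epsilon$ and $N=\lceil r(r+|\mathcal V|)t/\epsilon\rceil$ gives the entry in the table. In both theorems the error bound holds for each fixed message. The converse matches both constants of Theorem 1.

**Theorem 3.** *For all $r\ge1$ and $L\ge2$ there is an acyclic network with general adversarial sets, erasure bound $r$ and $L$ merging nodes, on which every code in the sense of Section III with $R\ge r-\epsilon$ and $P_e\le\epsilon$ has*
$$N\ge(r(L-1)+1-o(1))\frac1\epsilon\log\frac1\epsilon,\qquad s\ge(r+2-o(1))\log\frac1\epsilon .$$
*The first bound holds however large $s$ is, and the second however large $N$ is. For $r=1$ there is such a network in which Calvin captures any one node outside $\{v_0\}\cup\mathcal D$.*

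## V. Coding with Shared Secrets

Let $F$ be the field with $q=2^t\ge2m$ elements. Let $\Gamma$ be an $m\times m$ Cauchy matrix over $F$, so that every square submatrix of $\Gamma$ is invertible.

**Definition 1.** A *check family* of length $\nu$ maps a uniform seed to a vector $g\in F^\nu$ in such a way that $\Pr[y\cdot g=0]\le3/q$ for every nonzero $y\in F^\nu$.

**Lemma 4.** *For every $\nu\ge1$:*

*(i) There is a check family with $t+\lceil\log(\nu t)\rceil$ seed bits.*

*(ii) There is an explicit check family with at most $\log\nu+2\log(\log\nu+2)+6t$ seed bits, for which $y\cdot g$ can be computed with $O(\nu\log^2(2\nu))$ operations in $F$.*

The basic scheme has a set $W$ of verifying nodes and sends a matrix $M\in F^{r\times n}$. The secret of $v\in W$ contains a uniform pad $p_v\in F^r$ and the seed of a check vector $g_v\in F^{n+|W|}$. Node $v$ also has a mixing parameter $\alpha_v\in F$, which is specified below.

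**Source encoder:** Let $G$ and $P$ be the matrices whose columns are the $g_v$ and the $p_v$. Let $G'$ consist of the first $n$ rows of $G$, and let $B$ be the square matrix formed by the remaining rows. Alice sets
$$T=(P-MG')B^{-1},\qquad Y=[\,M\mid T\,],$$
so that $YG=P$. If $B$ is singular she sets $T=0$.

A packet is a pair of row vectors $(c,y)\in F^r\times F^{n+|W|}$, and $c$ is its *coefficient vector*. The packet is *genuine* if $y=cY$ and *forged* otherwise. On her $b$-th outgoing link Alice sends the genuine packet with $c=(\Gamma_{b1},\dots,\Gamma_{br})$.

**Verify-and-encode at intermediate nodes:** A node $v\in W$ accepts $(c,y)$ if
$$y\cdot g_v=c\cdot p_v. \tag{1}$$
It replaces each rejected packet by zero. If the resulting packets are $x_1,x_2,\dots$, it sends $\sum_a\Gamma_{ba}\alpha_v^a x_a$ on its $b$-th outgoing link. A node outside $W$ that has in-degree one accepts its packet and copies it to its outgoing links.

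**Lemma 5.** *Fix $M$, $A$ and Calvin's strategy. With probability at least $1-3(|W|+m)/q$, at every honest $v\in W$ the incoming packets that pass (1) are exactly the genuine ones.*

Authentication alone is not enough, since Calvin can inject genuine packets that are chosen to cancel useful ones. The next lemma is used to prevent this.

**Lemma 6.** *Let $H\subset F^r$ be a subspace of codimension $\ell\ge1$. Let $c_1,c_2,\dots$ be at most $m$ vectors that span $F^r$ together with $H$, and let $J\subseteq\{1,\dots,m\}$ have size $\ell$. For all but at most $\ell m$ values of $\alpha\in F$, the vectors $\sum_a\Gamma_{ba}\alpha^ac_a$, $b\in J$, span $F^r$ together with $H$.*

We call the excluded values of $\alpha$ *exceptional*.

**Decoder:** A destination takes $r$ accepted packets with independent coefficient vectors, solves for $Y$, and reads off $M$.

**The code of Theorem 2:** Take $W=\mathcal V\setminus\{v_0\}$ and use Lemma 4(ii). Each $\alpha_v$ is an additional uniform symbol in the secret of $v$, and $M$ is the message.

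**The code of Theorem 1:** Fix a topological order, and let $w_1,\dots,w_L$ be the merging nodes in that order. Take $W=\{w_1,\dots,w_{L-1}\}$ and use Lemma 4(i). We make two changes to the basic scheme.

*Public mixing with short headers.* Let $\mathcal C_0$ consist of zero and Alice's coefficient vectors. For $j=1,\dots,L-1$ in turn:

1. Node $w_j$ also rejects every packet whose coefficient vector lies outside $\mathcal C_{j-1}$.
2. The parameter $\alpha_{w_j}$ is a public constant. It is chosen to be exceptional for no instance of Lemma 6 in which the $c_a$ lie in $\mathcal C_{j-1}$ and $H$ is spanned by vectors of $\mathcal C_{j-1}$.
3. The set $\mathcal C_j$ consists of $\mathcal C_{j-1}$ and all coefficient vectors that $w_j$ can output.

We have $|\mathcal C_j|\le|\mathcal C_{j-1}|+m|\mathcal C_{j-1}|^m$. Hence the sizes of these sets, and the number of values excluded in step 2, are bounded in terms of $m$ alone. The choices are therefore possible once $q$ is large. A coefficient vector is sent as an index into $\mathcal C_{L-1}$, which takes $\gamma=O(1)$ bits. A packet with an invalid index is read as zero.

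*One tag for the last merging node.* The secret of $w_L$ is a uniform symbol $p_*$ and the seed of a check vector $g_*\in F^{rn}$. Read $M$ as a vector of length $rn$. Its first $rn-1$ entries are the message. Alice chooses the last entry so that
$$M\cdot g_*=p_*, \tag{2}$$
or sets it to zero if the last coordinate of $g_*$ vanishes.

Node $w_L$ computes a candidate for $M$ from each set of $r$ incoming packets with independent coefficient vectors, and it selects a candidate that satisfies (2). If $w_L$ has outgoing links, then $r=1$ (see Appendix B), and it sends the decoded message for its descendants to copy.

## VI. Discussion and Conclusion

Theorems 1 and 3 determine, to first order, the worst-case blocklength and secret length for every $r\ge1$ and $L\ge2$. One code attains both.

- *Non-causal knowledge.* The proof of Theorem 1 is unchanged if Calvin is given $Y$ at the start. He then knows in advance all coding coefficients and all packets of an undisturbed run. Theorem 2 does use causality, since $\alpha_v$ must stay hidden until $v$ acts.
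- *One-node adversaries.* Take the one-node network of Theorem 3 and replace each link by $r$ parallel links. A code for the new network is a code of blocklength $rN$ for the old one. So the orders $\epsilon^{-1}\log(1/\epsilon)$ and $\log(1/\epsilon)$ are worst-case optimal for every $r$, even against one captured node. For $r\ge2$ we do not determine the best constants within the class of $z$-node adversaries.
- *Individual networks.* Theorem 3 is a worst-case statement, and a particular network may need less.

## Appendix A: Proofs of Lemmas 4–6

*Proof of Lemma 4.* (i) Assign an independent uniform vector to each seed. For a fixed $y\ne0$, the number of these vectors orthogonal to $y$ is binomial with mean $\mu\ge\nu t$. By the Chernoff bound, it exceeds $3\mu$ with probability at most $(e^2/27)^\mu\le2^{-1.8\nu t}$. There are fewer than $2^{\nu t}$ choices of $y$. Hence the table is a check family except with probability $2^{-0.8\nu t}$.

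(ii) Let $d_1=\lceil\log_q\nu\rceil+1$, and choose $\beta_1$ uniformly in $\mathbb F_{q^{d_1}}\cong F^{d_1}$. The $F$-linear map $y\mapsto\sum_iy_i\beta_1^{i-1}$ sends a fixed nonzero $y$ to zero with probability at most $\nu/q^{d_1}\le1/q$. Repeat this step to map $F^{d_1}$ to $F^{d_2}$, where $d_2=\lceil\log_qd_1\rceil+1$. Then take the inner product with a uniform vector of $F^{d_2}$.

The composition is a linear form $y\mapsto y\cdot g$ that vanishes at $y$ with probability at most $3/q$. The seed has $(d_1+2d_2)t$ bits. The stated bound follows from $d_1t\le\log\nu+2t$, $d_2t\le\log d_1+2t$ and $d_1\le\log\nu+2$. Horner's rule gives the operation count. ∎

*Proof of Lemma 5.* Condition on the first $j-1$ columns of $B$, and choose a nonzero vector $y'$ orthogonal to them. If column $j$ lies in their span, then the corresponding $g_v$ is orthogonal to $(0,y')$, which has probability at most $3/q$. Thus $B$ is singular with probability at most $3|W|/q$.

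Now consider an ideal experiment in which $T$ is uniform and independent of the seeds, and the pads are defined by $P=[\,M\mid T\,]G$. For any seeds with $B$ invertible, the map $T\mapsto P$ is a bijection. The real and ideal experiments therefore give the same probability to every outcome in which $B$ is invertible.

In the ideal experiment, test (1) reads
$$(y-cY)\cdot g_v=0,$$
so genuine packets pass. Let $v$ be honest. Everything that happens before $v$ acts is determined by $Y$, the secrets of other nodes and Calvin's coins. These are jointly independent of $g_v$. Hence each forged packet entering $v$ passes with probability at most $3/q$. A union bound over the $m$ links completes the proof. ∎

*Proof of Lemma 6.* Identify $F^r/H$ with $F^\ell$. Let $Z$ be the matrix whose rows are the images of the $c_a$, so that $Z$ has rank $\ell$. By the Cauchy–Binet formula, the determinant of the images of the $\ell$ output vectors is
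$$\sum_{|I|=\ell}\det\Gamma_{J,I}\ \det Z_I\ \alpha^{\sum_{a\in I}a}.$$
The coefficient attached to $I$ is nonzero exactly when the rows indexed by $I$ form a basis.

Only one basis minimizes $\sum_{a\in I}a$. Indeed, if two did, the largest index in their symmetric difference could be exchanged for a smaller one, giving a basis with a smaller sum. So the determinant is a nonzero polynomial in $\alpha$, and its degree is at most $\ell m$. ∎

## Appendix B: Proofs of Theorems 1 and 2

Both proofs use the following argument. Fix $A$, an honest node $d$, and $r$ link-disjoint paths from $v_0$ to $d$ in $\mathcal G_A$. Such paths exist for every destination by Menger's theorem, and they avoid the captured nodes.

Go through the nodes in a topological order. The *frontier* contains, from each path, the last link whose tail has been processed. Call it *good* if its $r$ packets are genuine and have independent coefficient vectors. It is good after Alice is processed, by the Cauchy property, and a copying node keeps it good.

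Suppose that the frontier is good and that the next node $v\in W\setminus\{d\}$ lies on $\ell\ge1$ of the paths. Suppose also that $v$ accepts its $\ell$ frontier packets and accepts no forged packet. Apply Lemma 6, with $H$ spanned by the other $r-\ell$ frontier vectors and with $J$ indexing the path links that leave $v$. The frontier stays good unless $\alpha_v$ is exceptional. If it stays good to the end, then $d$ receives $r$ independent genuine packets.

*Proof of Theorem 1.* Set $t=\lceil\log(1/\epsilon)\rceil+m+4$.

We first examine $w_L$. Its proper descendants have in-degree one, so every path from $v_0$ to one of them passes through $w_L$. Some destination is $w_L$ itself or one of these descendants. Hence $w_L$ is always honest, and it has min-cut at least $r$ in every $\mathcal G_A$. If it has proper descendants, then some destination has in-degree one, so $r=1$. In that case no set of $\mathcal A$ contains a link downstream of $w_L$, because deleting such a link would disconnect a destination.

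*Decoding on the good event.* Assume the event of Lemma 5, and run the frontier argument in the fixed topological order. When $w_j$ is processed, for $j<L$, all frontier vectors lie in $\mathcal C_{j-1}$. So $w_j$ accepts its frontier packets, and $\alpha_{w_j}$ is not exceptional by construction. It follows that every destination other than $w_L$ and its descendants decodes correctly. It also follows that $M$ is among the candidates of $w_L$, of which there are at most $2^m$.

*The test at $w_L$.* The last coordinate of $g_*$ vanishes with probability at most $3/q$. Outside this event, the experiment agrees with one in which the last entry of $M$ is uniform and $p_*$ is defined by (2). In that experiment, $M$ and the candidates are independent of $g_*$. Each wrong candidate therefore passes with probability at most $3/q$. Altogether,
$$P_e\le\frac{3(L-1+m)+3+3\cdot2^m}{q}\le\epsilon.$$

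*Parameters.* We have $N=(n+L-1)t+\gamma$ and $k=(rn-1)t$. The redundancy
$$\rho:=rN-k=(r(L-1)+1)t+r\gamma$$
does not depend on $n$. Take the least $n$ for which $N\ge\rho/\epsilon$. Then $R\ge r-\epsilon$ and $N\le\rho/\epsilon+t$, which is the claimed blocklength. By Lemma 4(i),
$$s\le(r+1)t+\log(rN)+1=(r+2+o(1))\log(1/\epsilon).$$
The tables have $O(qN^2)$ bits, and $q=O(1/\epsilon)=O(N)$. Each node makes $O(1)$ table lookups and $O(n)$ field operations. ∎

*Proof of Theorem 2.* Take $n=\lfloor N/t\rfloor-r-|W|\ge1$. Then $k=rnt\ge rN-r(r+|\mathcal V|)t$. A secret consists of a seed and $r+1$ symbols, so Lemma 4(ii) gives the bound on $s$.

Run the frontier argument in the order in which the nodes act. The symbol $\alpha_v$ is independent of everything that happens before $v$ acts, and of the results of the tests at $v$. It is therefore exceptional with probability at most $\ell m/q$. For one destination the values of $\ell$ sum to at most $m$, and there are at most $m$ destinations. Since $|W|\le m$, Lemma 5 gives
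$$P_e\le(6m+m^3)/q\le\delta.$$

Each node performs $\mathrm{poly}(m)$ evaluations from Lemma 4(ii) and $\mathrm{poly}(m)\,n$ further field operations. Each field operation costs $t\,\mathrm{polylog}(t)$ bit operations. The fields are fixed when the code is designed, and in characteristic two the required irreducible polynomials can be found in deterministic polynomial time [23]. ∎

## Appendix C: Proof of Theorem 3

### 1. The networks

The network $\mathcal H$ has nodes $v_0,u_1,\dots,u_r,w_1,\dots,w_L$, and its destination is $w_L$. Its links are:

- one link $v_0\to u_i$ for each $i$;
- two parallel links $a_{ij},b_{ij}$ from $u_i$ to $w_j$, for each $i$ and $j$;
- one link $w_j\to w_L$ for each $j<L$.

No nodes are captured. Calvin controls all links except those leaving $v_0$ and those in one of the following sets, which he chooses:

- $\{a_{1L},\dots,a_{rL}\}$ or $\{b_{1L},\dots,b_{rL}\}$;
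- for some $i$ and some $j<L$, the links $a_{i'L}$ with $i'\ne i$, the link $w_j\to w_L$, and one of $a_{ij},b_{ij}$.

In each case the remaining links form exactly $r$ disjoint paths to $w_L$. So the erasure bound is $r$, and the merging nodes are $w_1,\dots,w_L$.

For the last claim of the theorem we use a network $\mathcal H'$ with $r=1$. It has links $v_0\to u_1$, $u_1\to a$ and $u_1\to b$. For each $j\le L$ it has links $a_{1j}:a\to w_j$ and $b_{1j}:b\to w_j$. The destinations are $u_1,w_1,\dots,w_L$, so Calvin captures $a$ or $b$.

Fix a code for either network with $R\ge r-\epsilon$ and $P_e\le\epsilon\le1/8$. Put $\rho=rN-k\le\epsilon N$. We use the following notation.

- $\omega$ consists of the message and all the secrets.
- $K_j$ is the secret of $w_j$.
- $S_i$ is the secret of $u_i$. In $\mathcal H'$, $S_1$ also includes the secrets of $a$ and $b$.
- $X_i$ is the packet on $v_0\to u_i$, and $U_i=(X_i,S_i)$.
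- $O_i$ lists the packets that an undisturbed run places on the links $a_{ij},b_{ij}$ for all $j$. It is a function of $U_i$.

Calvin learns $O=(O_1,\dots,O_r)$ before any $w_j$ acts.

A *contest* consists of a node $w_j$ and two bundles of links entering it. Calvin can control either bundle while the other stays intact, and he sends zeros on all other links that he controls. We use two kinds.

- In a *relay contest* $(i,j)$ of $\mathcal H$, with $j<L$, the bundles are $\{a_{ij}\}$ and $\{b_{ij}\}$. The $N$-bit packet $y$ on $w_j\to w_L$ is a function of the two bundles and $K_j$. The estimate of $w_L$ is a function of $y$, $K_L$ and the packets on the links $a_{i'L}$ with $i'\ne i$.
- In a *terminal contest*, $w_j$ is a destination and the bundles are $\{a_{ij}\}_i$ and $\{b_{ij}\}_i$. The estimate of $w_j$ is a function of the two bundles and $K_j$.

These functions are the same whichever bundle Calvin controls.

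### 2. The packets must reveal information about the secret

Fix a contest, and let $K$ be the secret of its node. Let $U$ be a function of $\omega$ that determines the undisturbed contents of both bundles. Let
$$C=(O_1,\dots,O_h,C^*),$$
where $C^*$ is a function of $O$ that takes at most $Q$ values. We require $h<i$ in a relay contest $(i,j)$, and $h=0$ in a terminal contest. Writing $\mathsf P$ for probability mass functions evaluated at the realized values, put
$$\lambda(\omega)=\frac{\mathsf P(K\mid U,C)}{\mathsf P(K\mid C)}=\frac{\mathsf P(U\mid K,C)}{\mathsf P(U\mid C)}.$$
Let $\omega'$ be a conditionally independent copy of $\omega$ given $(K,C)$.

**Lemma 7.** *If $hs+\log Q\le N/4$, then for every $\Lambda>0$,*
$$\Pr[\lambda(\omega)\le\Lambda]^2\ \le\ \Pr[\lambda(\omega)\le\Lambda,\ \lambda(\omega')\le\Lambda]\ \le\ 2\Lambda\epsilon+2^{1-N/8}.$$

*Proof.* The first inequality follows from conditional independence and Jensen's inequality.

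For the second, give the node its first bundle from $\omega$ and its second bundle from $\omega'$. Let $E$ be the event that the estimate equals the message of $\omega$ when the remaining arguments of the estimate are taken from $\omega$. Define $E'$ in the same way for $\omega'$, using the same two bundles.

Calvin can compute $C$, sample $U'$ from $\mathsf P(\cdot\mid C)$, and fill the second bundle according to $U'$. Under this attack, the pair $(\omega,U')$ has probability $\mathsf P(\omega)\mathsf P(U'\mid C)$, and $E$ fails with probability at most $\epsilon$. When $U'=U(\omega')$ instead, the pair has probability $\mathsf P(\omega)\mathsf P(U'\mid K,C)$. The ratio of the second probability to the first is $\lambda(\omega')$. Hence
$$\Pr[E\text{ fails},\ \lambda(\omega')\le\Lambda]\le\Lambda\epsilon.$$
The pair $(\omega,\omega')$ is exchangeable, so an attack on the first bundle gives
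$$\Pr[E'\text{ fails},\ \lambda(\omega)\le\Lambda]\le\Lambda\epsilon.$$
It remains to show that $\Pr[E\cap E']\le2^{1-N/8}$.

The variable $C$ takes at most $\Delta=Q\,2^{h(N+s)}$ values. Let $\Pr_0$ be the law under which $\omega$ and $\omega'$ share $K$ and are otherwise independent. The law of our pair has density $\mathbf 1[C=C']/\mathsf P(C\mid K)$ with respect to $\Pr_0$. For any $\theta>0$, the event $\mathsf P(C\mid K)<\theta/\Delta$ has probability at most $\theta$. Therefore
$$\Pr[E\cap E']\le\theta+\frac{\Delta\pi}{\theta},\qquad\text{where }\pi={\Pr}_0[E\cap E',\ C=C']. \tag{3}$$
Under $\Pr_0$, given all the secrets, the two messages are independent and uniform.

In a terminal contest, $E\cap E'$ forces the two messages to be equal. So $\pi\le2^{-k}\le2^{-N/2}$.

In a relay contest, on the event that defines $\pi$, the two messages are determined by the secrets and the following packets:

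- the packet $y$;
- the $h$ packets on $a_{1L},\dots,a_{hL}$, which are common to $\omega$ and $\omega'$;
- $r-1-h$ further packets from each of $\omega$ and $\omega'$.

These make up $(2r-1-h)N$ bits. Thus
$$\pi\le2^{(2r-1-h)N-2k}=2^{2\rho-N-hN}\le2^{-N/2-hN}.$$

In both cases $\Delta\pi\le2^{-N/4}$. Taking $\theta=2^{-N/8}$ in (3) completes the proof. ∎

From now on let $\beta=1/(4rL)$, $\Lambda=\beta^2/(4\epsilon)$ and $N_0=\lceil16\log(8rL)\rceil$. If $N\ge N_0$, then whenever Lemma 7 applies it gives
$$\Pr[\lambda\le\Lambda]\le\beta. \tag{4}$$

### 3. Blocklength

Suppose first that $N\ge N_0$. Let $\eta=r(L-1)+1$. We apply (4), with $C$ constant, to the following $\eta$ contests.

- For each $i$ and each $j<L$, we use the relay contest $(i,j)$ with $U=U_i$. In $\mathcal H'$ we use the terminal contest at $w_j$ instead.
- We use the terminal contest at $w_L$ with $U=(U_1,\dots,U_r)$.

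In a given contest, say that a value $u$ *matches* a key $\kappa$ if $\Pr[K=\kappa\mid U=u]>\Lambda2^{-s}$. Values of probability zero match nothing. Each $u$ matches at most a $1/\Lambda$ fraction of the keys.

Let $\mathcal X_i$ be the set of $x\in\{0,1\}^N$ such that $(x,S_i)$ matches $K_j$ for every $j<L$. Let $\mathcal X$ be the set of $(x_1,\dots,x_r)\in\prod_i\mathcal X_i$ such that $((x_i,S_i))_i$ matches $K_L$. These sets depend only on the secrets. By (4),
$$\Pr[(X_1,\dots,X_r)\in\mathcal X]\ge1-\eta\beta\ge3/4.$$

Since the secrets are independent, $\mathbb E|\mathcal X_i|\le2^N\Lambda^{1-L}$. Given all secrets except $K_L$, the mean of $|\mathcal X|$ is at most $\Lambda^{-1}\prod_i|\mathcal X_i|$. Applying Markov's inequality $r+1$ times, we find that with probability at least $3/4$,
$$|\mathcal X|\le(4r+4)^{r+1}\,2^{rN}\Lambda^{-\eta}. \tag{5}$$

Now let Calvin alter nothing. With probability at least $1/4$, decoding is correct, $(X_i)_i$ lies in $\mathcal X$, and (5) holds. For fixed secrets the estimate of $w_L$ is a function of $(X_i)_i$, so at most $|\mathcal X|$ messages satisfy the first two conditions. Thus $1/4\le(4r+4)^{r+1}2^{\rho}\Lambda^{-\eta}$, which gives
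$$\epsilon N\ge\rho\ge\eta\log(1/\epsilon)-O(1). \tag{6}$$

If $N<N_0$, run $N_0$ copies of the code with independent secrets. An attacker of one copy can simulate the others, so the combined code has error at most $N_0\epsilon$. It has the same rate, and its blocklength lies between $N_0$ and $N_0^2$. For small $\epsilon$ this contradicts (6), applied with $N_0\epsilon$ in place of $\epsilon$. So (6) holds for all small $\epsilon$, which proves the first bound.

### 4. Secret length

By (6), for small $\epsilon$ we have $N\ge1/\epsilon\ge16$ and $2^{1-N/8}\le\epsilon$. We also have $\Lambda\ge1$. We may assume that $s\le N/(16r)$, since otherwise the second bound is immediate. Let $K=K_1$. We use the relay contests $(i,1)$ in $\mathcal H$, and the terminal contest at $w_1$ in $\mathcal H'$.

For $i=1,\dots,r$, apply (4) with $U=O_i$ and $C=(O_1,\dots,O_{i-1})$. The product of the $r$ ratios $\lambda$ telescopes to $2^s\,\mathsf P(K\mid O)$. So with probability at least $3/4$, the key $K$ lies in
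$$\mathcal T(O)=\{\kappa:\ \mathsf P(\kappa\mid O)>\Lambda^r2^{-s}\}.$$
This set has at most $2^s\Lambda^{-r}$ elements. Let $\mathcal T'(O)$ consist of its $\lceil8\epsilon|\mathcal T(O)|\rceil$ most probable elements, with ties broken in a fixed order. Then
$$\Pr[K\in\mathcal T'(O)]\ge8\epsilon\cdot\tfrac34=6\epsilon.$$

Define the summary
$$C^*=\big\{(\kappa,\lfloor-\log\mathsf P(\kappa\mid O)\rfloor):\ \kappa\in\mathcal T'(O)\big\}.$$
There are at most $(s+1)2^s$ possible pairs, so the number $Q$ of values of $C^*$ satisfies
$$\log Q\le(2s+1)(8\epsilon\,2^s\Lambda^{-r}+1).$$

Take $U=O$ and $C=C^*$, and suppose that $K\in\mathcal T'(O)$. All values of $O$ with this summary give the realized key the same probability, up to a factor of 2, and $\mathsf P(K\mid C^*)$ is an average of those probabilities. Hence $\lambda(\omega)\le2$ and $\lambda(\omega')\le2$.

If $\log Q\le N/4$, then Lemma 7 with threshold 2 gives $6\epsilon\le4\epsilon+\epsilon$, which is false. Therefore $\log Q>N/4$. Since $2s+1\le3N/16$, it follows that
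$$(2s+1)2^s>\frac{N\Lambda^r}{128\,\epsilon}=\Omega\big(\epsilon^{-(r+2)}\big).$$
Thus $s\ge(r+2-o(1))\log(1/\epsilon)$. ∎

## Appendix D: Table of Notations

| Notation | Meaning |
|---|---|
| $m$, $L$ | numbers of links and of merging nodes |
| $r$ | erasure bound |
| $N$, $k$, $s$ | bits in a packet, in the message and in a secret |
| $\rho$ | redundancy $rN-k$ |
| $F$ | field of size $q=2^t$ |
| $W$ | set of nodes that apply test (1) |
| $g_v$, $p_v$, $\alpha_v$ | check vector, pad and mixing parameter of node $v$ |
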